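# The Perimeter Term of the Held-Karp Bound for Random Points in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the expected Held-Karp lower bound for the planar traveling salesman problem up to an error that tends to zero. For $n$ independent uniform points in a planar convex body $\Omega$, it equals $\beta\sqrt{n\,\mathrm{area}(\Omega)}+\gamma\,\mathrm{per}(\Omega)+o(1)$. Here $\beta$ is the constant of Goemans and Bertsimas, and $\gamma>0$ does not depend on $\Omega$. Together with a central limit theorem of Su, this shows that in the unit square the bound minus $\beta\sqrt n$ converges to a normal law with mean $4\gamma$. The proof uses the convexity and the laminar structure of the relaxation to join solutions along a line at negligible cost per unit length.

**Key words.** Probabilistic analysis, traveling salesman problem, Held-Karp bound, boundary effects, stationary linear programs.

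## 1 Introduction

The Held-Karp bound [10] is the common value of the subtour linear program and the 1-tree Lagrangian dual for the traveling salesman problem (TSP). It is the usual yardstick for tours on large instances, and random points in the plane are the usual test case.

Beardwood, Halton and Hammersley [4] showed that the shortest tour through $n$ uniform points in the unit square grows like a constant times $\sqrt n$. Goemans and Bertsimas [7] proved that the Held-Karp bound is monotone and subadditive, and deduced that it is asymptotic to $\beta\sqrt n$ for a constant $\beta$. Frieze and Pegden [5] showed that $\beta$ is strictly smaller than the constant for tours.

Beyond the first order, partitioning arguments locate the mean of such functionals within $O(1)$ (Alexander [3], Redmond and Yukich [14]). For tours through Poisson points, Rhee [15] placed the remainder between two positive constants. Su [16] recently proved that the tour length and the Held-Karp bound have Gaussian fluctuations of order one about their means. The uncertainty in the mean is thus as large as the fluctuations, and none of these results prevents the remainder from oscillating. Experimental work assumes that it converges: the fit of Johnson, McGeoch and Rothberg [11] for the Held-Karp bound in the square begins $0.708\sqrt n+0.522$.

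We prove that the remainder of the Held-Karp bound converges, and we find how its limit depends on the domain. If $X^{(n)}$ consists of $n$ independent uniform points in a planar convex body $\Omega$ of area $|\Omega|$, then

$$E\,HK(X^{(n)})=\beta\sqrt{n|\Omega|}+\gamma\,\mathrm{per}(\Omega)+o(1),\tag{1}$$

with one constant $\gamma>0$ for all $\Omega$. No smoothness of the boundary is required. We know of no earlier proof of convergence for the bound or for the tour, even in the square.

Classical patching pays a constant per unit length of every cut, which is exactly the size of the term we seek. We construct a seam whose cost per unit length is arbitrarily small. The point is that the conditional expectation of an optimal solution, given some of the points, still satisfies the constraints on those points. We show that suitable conditional expectations are close to one stationary solution in the whole plane. A variance estimate in the manner of Aizenman and Wehr [1] and Su [16] shows that they exert nearly the same forces on the points. A polyhedral and algebraic argument then shows that the forces determine the solution. The passage to a stationary object follows the objective method of Aldous and Steele [2].

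Section 2 gives a geometric form of the bound, and section 3 studies the stationary relaxation. Section 4 builds the seam and proves (1). Section 5 shows that $\gamma>0$ and derives the limit law.

## 2 The Held-Karp bound and planar networks

For a finite set $V\subset\mathbb R^2$, let $HK(V)$ be the minimum of $\sum_e|e|x_e$ over weights $x\ge0$ on pairs of points, subject to

$$x(\delta(v))=2\quad(v\in V),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq V).\tag{2}$$

Here $\delta(S)$ is the set of pairs with exactly one end in $S$. We write $E(S)$ for the pairs with both ends in $S$. Given the degree equations, the constraint for $S$ is equivalent to $x(E(S))\le|S|-1$. Let $x(V)$ be the optimal solution of least Euclidean norm. If $|V|\le1$, both $x(V)$ and $HK(V)$ are zero. The functional $HK$ is monotone [7], and its value is unchanged if the degree equations are dropped [8].

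Throughout, $P$ is a Poisson process of intensity one on $\mathbb R^2$, and $C$ denotes absolute constants. The Poisson form of the theorem of [7] is $E\,HK(P\cap[0,L]^2)/L^2\to\beta$. For a convex polygon $\Pi$, let $V_\Pi$ consist of $P\cap\Pi$ and the vertices of $\Pi$.

**Definition 1** *A network is a measure $\nu$ on closed segments. Its cost in a set $A$ is $c(\nu;A)=\int\mathrm{length}(e\cap A)\,d\nu(e)$, and $c(\nu)=c(\nu;\mathbb R^2)$. For a polygonal region $U$, the network $\nu|_U$ replaces each segment by its pieces in $U$.*

Edge weights define a network, and so do their conditional expectations.

**Definition 2** *A network blocks a curve if the segments meeting the curve have total weight at least 2. It seals a set $Z$ if it blocks every Jordan curve that meets $Z$ and encloses a point of $P$. It links a point $v$ to $Z$ if it blocks every Jordan curve that separates $v$ from $Z$.*

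A *wall* is a polygonal line whose segments have weight 2. It blocks every curve that meets it. A solution of (2) blocks every Jordan curve separating two points of $V$. The converse below rests on the moats of Jünger and Pulleyblank [12].

**Lemma 1** *If $\nu$ blocks every Jordan curve separating two points of $V$, then $HK(V)\le c(\nu)$. In particular, this holds if $V\subset P$ and, for some connected set $Z$, the network seals $Z$ and links every point of $V$ to $Z$.*

**Proof:** By duality and uncrossing, $HK(V)=2\sum_Sy_S$, where $y\ge0$ has laminar support and $\sum_{S:e\in\delta(S)}y_S\le|e|$ for each pair $e$. For $S$ in the support, put

$$\varphi_S(p)=\min_{v\in S}\Big(|p-v|-\sum_{T:\,v\in T\subsetneq S}y_T\Big).$$

This function is 1-Lipschitz, at most 0 on $S$, and at least $y_S$ on $V\setminus S$. The moats $\{0<\varphi_S<y_S\}$ are disjoint. For disjoint sets this follows from the dual constraints, and for $S\subsetneq S'$ it follows from $\varphi_{S'}\le\varphi_S-y_S$.

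For almost every $t\in(0,y_S)$, the level set $\{\varphi_S=t\}$ is a finite union of Jordan curves made of circular arcs. One of them separates two points of $V$. Hence

$$2y_S\le\int_0^{y_S}\nu\{e:e\text{ meets }\{\varphi_S=t\}\}\,dt\le c(\nu;\{0<\varphi_S<y_S\}).$$

Summing over $S$ proves the first statement. For the second, a separating curve either meets $Z$ or separates some point of $V$ from $Z$. □

Adding a wall around a rectangle $Q$ gives a useful consequence. If $\nu$ blocks every Jordan curve in $Q$ that encloses a point of $P$, then

$$c(\nu;Q)\ge HK(P\cap Q)-2\,\mathrm{per}(Q).\tag{3}$$

For an infinite, locally finite set $V$, we impose (2) on finite sets $S$ only.

**Lemma 2** *Let $x$ satisfy (2) on $V$. Let $U$ be a compact polygonal region, and let $Z$ contain the boundary of $U$ relative to a convex set containing $U$ and $V$. If some point of $V$ lies in $Z$ or outside $U$, then $x|_U$ links every $v\in V\cap U$ to $Z$.*

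**Proof:** Let a curve separate $v$ from $Z$, and let $S$ consist of the points of $V\cap U$ on the same side as $v$. Then $\emptyset\ne S\ne V$. Follow an edge of $\delta(S)$ from its end in $S$. It either reaches $Z$ before leaving $U$, or stays in $U$ and ends outside $S$. In both cases it meets the curve inside $U$. □

We write $x_{>\ell}$ for the part of $x$ on edges longer than $\ell$.

**Lemma 3** *Let $Q$ be an open rectangle of perimeter $p$, and let $V,V'$ be finite.*

1. *$|c(x(V);Q)-HK(V\cap Q)|\le Cp$.*
2. *If $V$ and $V'$ agree outside $Q$ and both meet $Q$, then $HK(V)-HK(V\cap Q)$ and $HK(V')-HK(V'\cap Q)$ differ by at most $Cp$.*
3. *If $Q\subset\Pi$, $x=x(V_\Pi)$ and $\ell\ge1$, then*

$$\big|E\,c(x;Q)-\beta|Q|\big|\le Cp,\qquad E\,c(x_{>\ell};Q)\le C\big(|Q|/\ell+\ell^2p\big).\tag{4}$$

**Proof:** Lemma 1, applied to $x(V)|_Q$ and a wall on $\partial Q$, gives $HK(V\cap Q)\le c(x(V);Q)+2p$.

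Next take $x(V)$ outside $Q$, a wall on $\partial Q$, the solution $x(V'\cap Q)$, and a wall from one point of $V'\cap Q$, if there is one, to $\partial Q$. This network satisfies Lemma 1 for $V'$, both when $V'=V$ and in the situation of part 2. Indeed, a curve outside $\overline Q$ that separates $V'$ also separates $V$. Thus

$$HK(V')\le HK(V)-c(x(V);Q)+HK(V'\cap Q)+Cp,$$

and parts 1 and 2 follow.

Summing part 1 over a tiling of a very large square by copies of $Q$ gives $|E\,HK(P\cap Q)-\beta|Q||\le Cp$. Another use of part 1 gives the first estimate in (4).

For the second, put walls on $\partial Q$ and on a grid of mesh $\ell/8$ in $Q$. Of each edge longer than $\ell$, keep only the pieces of length $\ell/4$ at its ends in $Q$. Keep the other edges within $Q$. A separating curve inside a grid cell is still blocked, so this network costs at least $HK(P\cap Q)$. The pieces at ends farther than $\ell$ from $\partial Q$ cost at most $\frac12c(x_{>\ell};Q)$. The other end pieces have expected cost at most $C\ell^2p$, and the walls cost at most $C(|Q|/\ell+p)$. Comparison with part 1 finishes the proof. □

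The estimates (4) also hold for $\overline Q$, since almost surely each side of $Q$ overlaps at most one edge.

## 3 The stationary relaxation

A *stationary solution* is a random solution $x$ of (2) on $P$ such that the law of $(P,x)$ is translation invariant. By (3), its expected cost per unit area is at least $\beta$. We call it *optimal* if equality holds. The *force* at a point $u$ is

$$F_u(x)=\sum_vx_{uv}\frac{u-v}{|u-v|}.$$

Take a square grid of mesh $T$, solve (2) in each cell, and average over all positions and orientations of the grid. Call the resulting weights $x^{(T)}$.

**Lemma 4** *Along some sequence $T\to\infty$, the weights $x^{(T)}$ and their forces converge weakly to those of an optimal stationary solution $\bar x$. This solution is a function of $P$ and commutes almost surely with each translation and rotation.*

**Proof:** The weight $x^{(T)}_{uv}$ is a $[0,2]$-valued function of $v-u$ and of the other points seen from $u$. Take a weak-star limit of these functions with respect to Lebesgue measure times the Poisson law. The symmetries are preserved.

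The cost per unit area of $x^{(T)}$ tends to $\beta$, so that of the limit is at most $\beta$. Also, edges longer than $\ell$ have expected weight at most $C/\ell$ per point, uniformly in $T$. Hence degrees and forces pass to the limit. The inequality $x(E(S))\le|S|-1$ can fail for a grid solution only if $S$ contains all the points of a nonempty cell. For sets $S$ in a fixed bounded region, the probability of this tends to zero. □

We fix $\bar x$ from now on. Two solutions that agree near a line may still form long subtours when joined there. The next proposition removes this obstacle.

**Proposition 5** *For each $\varepsilon\in(0,1)$ there is $r\ge1$ with the following property. If $J$ is a rectangle with sides $r$ and $\Lambda\ge r/\varepsilon$, there is a random network $\xi$ with $E\,c(\xi)\le C\varepsilon\Lambda$ such that $\varepsilon\bar x|_J+\xi$ blocks every arc in $J$ joining the two long sides.*

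**Proof:** Let $\tau(p,q)$ be the infimal length of a polygonal path from $p$ to $q$ when travel along the support of $\bar x$ is free. This is a stationary pseudometric bounded by $|p-q|$. By the subadditive ergodic theorem [13] and the ergodicity of $P$, the ratio $\tau(0,p)/|p|$ tends to a constant along each ray, almost surely and in mean. The constant is the same for all rays. By the Lipschitz bound, the convergence is uniform in the direction. Every component of the support is unbounded by (2), so the constant is zero.

Choose $a$ with $E\,\tau(0,(a,0))<\varepsilon a$. By monotone convergence this inequality persists, for some $b\ge\max(a,1)$, under two restrictions. Paths must stay within distance $b$ of 0, and only edges of length at most $b$ and weight at least $1/b$ are free.

Put $k=\lceil2b/\varepsilon\rceil$ and $r=4bk$. Draw $k$ lengthwise lines in $J$ at heights $2b,6b,10b,\dots$. Along each line, concatenate nearly optimal restricted paths. Complete them by straight pieces of length at most $3b$ to a path in $J$ joining the short sides. Let $\xi$ give weight $\varepsilon/b$ to the parts that are not free. Then $E\,c(\xi)\le3(\varepsilon\Lambda+6b)\le C\varepsilon\Lambda$.

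A crossing arc meets all $k$ paths and collects weight at least $\varepsilon/b$ from each. No edge serves two paths, so the arc is blocked. □

Moving the points reveals only the forces of a solution, two numbers per point. These turn out to be enough.

**Proposition 6** *Let $x,x'$ be optimal stationary solutions with $(P,x,x')$ jointly stationary. If $F_u(x)=F_u(x')$ for all $u\in P$, then $x=x'$ almost surely.*

**Proof:** Call a finite set $S$ *tight* if $x(\delta(S))=2$. Singletons are tight.

**Claim 1** *Almost surely there is no nonzero $z$, supported on finitely many support edges of $x$, with $z(\delta(S))=0$ for all tight $S$.*

If such a $z$ exists, then a rational one exists. Almost surely $\sum|e|z_e\ne0$ for every nonzero rational $z$ of finite support, because the sum is a nonzero analytic function of the positions. After scaling, $|z_e|\le x_e$ and $\sum|e|z_e<0$. So if the claim fails, there are $a,k>0$ such that, with probability at least $a$, the points of a given $k\times k$ square carry such a $z$ with $\sum|e|z_e\le-a$.

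Tile the plane with these squares, and group them into square cells of side $D$. Call a cell *good* if $(1-t)x(\delta(S))\ge2$ for every nonempty set $S$ of its points that is not tight. For small $t>0$, a cell is good with probability at least $1-a/2$. Add $tz$ to $x$ in every carrying square of every good cell, and put weight $2t$ on all cell boundaries.

Consider a Jordan curve enclosing a point of $P$. If it lies inside a cell, it is still blocked. Otherwise it meets weight at least $2(1-t)+2t$. Applying (3) to large squares gives

$$\beta\le\beta-\frac{ta^2}{2k^2}+\frac{4t}{D},$$

which is false for large $D$. This proves the claim.

For finite $W\subset P$, let $\partial W$ be the set of its points that have a support edge leaving $W$.

**Claim 2** *At most $2|W|$ support edges lie within $W$. Their weights lie in a rational vector space of dimension at most $3|\partial W|+1$ that contains 1.*

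Restrict all incidence vectors to the support edges within $W$. By claim 1, the vectors of $\delta(v)$ for $v\in W$, together with those of $E(S)$ for finitely many tight sets $S$, span the whole space.

If two tight sets $S,T$ intersect, then $S\cap T$ and $S\cup T$ are tight, and no support edge joins $S\setminus T$ to $T\setminus S$. Standard uncrossing (see [6]) therefore lets us take the spanning tight sets from a laminar family. Fewer than $|W|$ of their traces on $W$ have two or more points, which gives the edge count.

The weights within $W$ are now the unique solution of a system with integer coefficients. Its right-hand sides are the numbers $x(\delta(v)\cap E(W))$ and $x(E(S\cap W))$. The former equal 2 unless $v\in\partial W$. If $S$ meets $W$ but not $\partial W$, then $S\subset W$, since a tight set is connected in the support. Its right-hand side is then an integer.

Suppose that $S\subset S'$ have the same nonempty trace on $\partial W$. Put $A=(S'\setminus S)\cap W$ and $B=(S'\setminus S)\setminus W$. No support edge joins $A$ to $B$, so

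$$x(E(S\cup A))+x(E(S\cup B))=x(E(S))+x(E(S'))=|S|+|S'|-2.$$

Hence $S\cup A$ is tight. All support edges at $A$ lie within $W$, and therefore $x(E(S'\cap W))-x(E(S\cap W))=|A|$. Thus, modulo integers, the right-hand side depends only on the trace on $\partial W$. There are at most $2|\partial W|$ nonempty traces, and the claim follows.

Now let $W$ be the set of points of $P$ in a large square $Q$. Let $\partial$ be the union of the sets $\partial W$ for $x$ and for $x'$. By claim 2 and stationarity, both supports have finite degrees, so $E|\partial|=o(|Q|)$. The weights of $x$ and $x'$ within $W$ generate a field of transcendence degree at most $6|\partial|$ over $\mathbb Q$.

Put $z=x-x'$, and let $U$ be the set of points of $W\setminus\partial$ incident with the support of $z$. By claim 2, every finite subgraph of this support has average degree at most 8. Hence $U$ contains a set $I$ of at least $|U|/9$ pairwise nonadjacent points.

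For $u\in I$, consider the product, over all choices of signs, of the functions

$$p\mapsto\sum_v\pm z_{uv}\frac{p_1-v_1}{|p-v|}.$$

The product is a rational function of $p$. Its coefficients lie in the field generated by the weights and the coordinates of $W\setminus I$. Each factor is analytic on the plane minus finitely many points, and it is nonzero because it has no limit at a neighbor $v$. So the product is nonzero. It vanishes at $u$, because $F_u(z)=0$. Therefore the two coordinates of $u$ add at most one to the transcendence degree.

The coordinates of the points of $P$ are almost surely algebraically independent. Hence

$$2|W|\le6|\partial|+2|W\setminus I|+|I|.$$

This gives $|U|\le54|\partial|$, so $E|U|=o(|Q|)$. By stationarity, $z=0$. □

**Corollary 7** *For each $\eta>0$ there is $\delta>0$ with the following property. Let $B$ be a rectangle with sides at least $1/\delta$. Let $x\ge0$ be random weights on the pairs of $P\cap B$, with degrees at most 2 and $x(E(S))\le|S|-1$ for all nonempty $S$. Suppose that $E\,c(x)\le(\beta+\delta)|B|$ and*

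$$E\sum_{u\in P\cap B}\Big(2-\sum_vx_{uv}+|F_u(x)-F_u(\bar x)|\Big)\le\delta|B|.$$

*Then $E\sum_e|x_e-\bar x_e|\le\eta|B|$, where the sum is over the pairs of $P\cap B$ of length at most $1/\eta$.*

**Proof:** Take counterexamples with $\delta\to0$. View $(P,x,\bar x)$ from a uniform point of $B$, and pass to a subsequential local weak limit. The limit is stationary. The cost bound controls the weight of long edges uniformly, so degrees and forces pass to the limit. We obtain two optimal stationary solutions that have equal forces and differ with positive probability. This contradicts proposition 6. □

## 4 The main theorem

We begin with a variance estimate. Its principle is due to Aizenman and Wehr [1], and Su [16] proved a quantitative version for planar optimization problems. We include a short proof of the form we need.

For a square $Q$, let $\mathcal C(Q)$ be the class of measurable functions $f$ of finite configurations in $Q$ with the following property. If two configurations agree outside an open subsquare $Q'\subseteq Q$ and both meet $Q'$, their values differ by at most $C_0\,\mathrm{side}(Q')$. By lemma 3, for a suitable absolute $C_0$, this class contains

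$$\zeta\mapsto HK(\zeta\cup Y)-HK(\zeta\cup Y')$$

for all finite sets $Y,Y'$ outside the interior of $Q$.

**Lemma 8** *For $Q$ of side $N$, let $v(N)$ be the supremum of $N^{-2}\,\mathrm{Var}(f(P\cap Q)\mid P\cap Q\ne\emptyset)$ over $f\in\mathcal C(Q)$. Then $v(N)\to0$ as $N\to\infty$.*

**Proof:** Clearly $v\le C_0^2$. Suppose that $v^*=\limsup v(N)>0$, and take functions on growing squares whose normalized variances tend to $v^*$. Fix $k$, divide $Q$ into $k^2$ equal squares, and condition on all of them being occupied. This changes the normalized variance by $o(1)$.

Reveal the small squares in turn, and let $d_1,\dots,d_{k^2}$ be the martingale differences of $kf/N$. The defining property of the class survives freezing some squares and averaging over others. So $|d_j|\le C_0$, and each conditional variance is at most $v^*+o(1)$. The variances sum to $k^2v^*+o(1)$. Hence every conditional variance tends to $v^*$ in probability.

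There is $\kappa>0$, independent of $k$, such that a centered variable bounded by $C_0$ with variance at least $v^*/2$ exceeds $\kappa$ with probability at least $\kappa$. Thus $\sum d_j\ge\kappa k^2$ with probability at least $\kappa^{k^2}-o(1)$. But $|\sum d_j|\le C_0k$, a contradiction for $k>C_0/\kappa$. □

A *slab* is a rectangle $R=[0,\Lambda]\times[0,w]$, in some orthonormal coordinates, where $\Lambda$ is a multiple of $w$. We write $R[a,b]=[0,\Lambda]\times[a,b]$. An *exposure* of $R$ is an increasing family of Borel sets $A_t\subset\mathbb R^2$, $0\le t\le w$, with $A_t\cap R=R[0,t]$.

Let $\Pi\supset R$ be a convex polygon and let $x=x(V_\Pi)$. Tile $R$ with boxes of width $M$ and height $K$. For a box $B$ whose bottom is at height $t$, let $\mathcal G_B$ be the $\sigma$-field generated by $P\cap(A_t\cup B)$. Define the networks

$$x^t=E[x\mid P\cap A_t],\qquad x^B=E[x\mid\mathcal G_B]$$

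by integrating over the unexposed points.

**Proposition 9** *For each $\eta>0$ there is $K_0$ such that, for integers $M,K\ge K_0$ and every sufficiently large common multiple $w$ of $M$ and $K$,*

$$\sum_BE\sum_{e\subset P\cap B,\ |e|\le1/\eta}|x^B_e-\bar x_e|\le2\eta|R|.$$

*The threshold for $w$ depends only on $\eta$, $M$ and $K$.*

**Proof:** It suffices to treat one of the $w\times w$ squares $Q$ that tile $R$. For any square $D\supset Q$, put $f=HK(V_\Pi)-HK(P\cap D)$. On the event $P\cap Q=\emptyset$, redefine $f$ as its mean given $P\setminus Q$ and $P\cap Q\neq\emptyset$. Then $\mathrm{Var}(f\mid P\setminus Q)\le v(w)w^2$.

For each $B\subset Q$, consider the change in the conditional mean of $f$ when $B$ is revealed after $P\setminus Q$ and the rows below $B$. These changes are projections of $f-E[f\mid P\setminus Q]$ onto orthogonal subspaces. By the inequalities of Bessel and Jensen,

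$$\sum_{B\subset Q}E\big(E[f\mid\mathcal G_B]-E[f\mid P\cap A_t]\big)^2\le v(w)w^2,\tag{5}$$

where $t$ is the height of the bottom of $B$. For fixed $M$ and $K$, the average term tends to zero as $w\to\infty$.

Fix $P\cap A_t$ and the number $n\ge1$ of points in $B$. As a function of their positions, each of the two Held-Karp values is a minimum of sums $\sum x_e|e|$ over a fixed polytope. It is therefore 2-Lipschitz in each point. It is also locally semiconcave, with a constant depending only on the distances of these points from each other and from $\partial B$. Almost everywhere, its gradient is given by the forces of the optimal solution. All of this passes to conditional expectations.

Modulo constants, functions with these bounds form a compact family. Along a convergent sequence, their gradients converge almost everywhere. So if the difference of two of them has small variance, the difference of their gradients is small in $L^1$. Forces are bounded by 2, so we may sum over $n$. Then (5) shows that the average over $B$ of

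$$E\sum_{u\in P\cap B}\big|E[F_u(x)-F_u(x(P\cap D))\mid\mathcal G_B]\big|\tag{6}$$

tends to zero as $w\to\infty$, uniformly in $\Pi$, $D$ and the exposure.

Now average over the grids that define $x^{(T)}$. The probability that one cell contains $Q$ tends to one as $T\to\infty$. By lemma 4 and the weak lower semicontinuity of the $L^1$ norm, the conclusion about (6) holds with $\bar x$ in place of $x(P\cap D)$.

The force $F_u(\bar x)$ is a function of $P-u$. It can thus be approximated in $L^1$ by a function of the points within a bounded distance of $u$. Hence, uniformly as $M,K\to\infty$,

$$E\sum_{u\in P\cap B}\big|F_u(\bar x)-E[F_u(\bar x)\mid\mathcal G_B]\big|=o(|B|).$$

Finally restrict $x^B$ to the pairs of $P\cap B$. By (4), its expected cost is at most $\beta|B|+C\,\mathrm{per}(B)$. For any $b\ge1$, the expected weight of the discarded edges at points of $P\cap B$ is at most $C|B|/b+Cb\,\mathrm{per}(B)$. For suitable $b$ this is $o(|B|)$.

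Choose $K_0$ large and then $w$ large. By Markov's inequality, corollary 7 applies to all but a fraction $\eta/2$ of the boxes. Each remaining box contributes at most $2|B|$. □

We can now build the seam. Given $\varepsilon$, we write $\tilde\nu=(1-\varepsilon)\nu+\varepsilon\bar x$ for any network $\nu$.

**Proposition 10** *For each $\varepsilon\in(0,\frac14)$ there are slab dimensions $w$ and $\Lambda\ge w/\varepsilon$, and random levels $0\le a\le t\le s\le w$ independent of $P$, with $s$ uniform on $[0,w]$, such that the following holds. For every slab $R$ of these dimensions, every convex polygon $\Pi\supset R$ and every exposure, there is a random network $\rho$ in $R$ with*

$$E\,c(\rho)\le E\,c(\tilde x;R[a,s])+C\varepsilon\Lambda\tag{7}$$

*such that $\tilde x^t|_{R[0,a]}+\rho+\bar x|_{R[s,w]}$ seals $R[a,s]$ and both short sides of $R$.*

**Proof:** We choose the parameters in the following order.

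- Take $r$ from proposition 5. Put $\ell=r/\varepsilon$ and $\eta=\varepsilon/(r\ell)$, and take an integer $m\ge(r\ell^3/\varepsilon)^2$.
- Take an integer $K_0\ge r\ell/\varepsilon$ as in proposition 9, and put $K_i=8^iK_0$ for $1\le i\le m$.
- Take a multiple $M\ge K_m/\varepsilon$ of $K_m$.
- Take a multiple $w\ge r\ell^2/\varepsilon$ of $M$, large enough for proposition 9 with each $K_i$.
- Take a multiple $\Lambda\ge w/\varepsilon$ of $w$.

Choose $K$ uniformly from $K_1,\dots,K_m$ and, independently, $s$ uniformly from $[0,w]$. Put $t=K\lfloor s/K\rfloor$, and choose $a$ uniformly from $[t-K+r,\,t-K/2]$.

With probability at most $2\varepsilon$ we have $t=0$ or $s+r>t+K$. In that case reset $a=t=s$, and let $\rho$ be a wall on $R[s,s]$ and on the short sides. This adds at most $C\varepsilon\Lambda$ to the expected cost.

Otherwise, consider the bands $J_1=R[a-r,a]$ and $J_2=R[s,s+r]$. For each box $B$ in the row $R[t,t+K]$, let the *column* $B^*$ be the part of $R[a-r,s+r]$ with the same horizontal extent as $B$. The network $\rho$ has four parts:

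1. walls on the short sides of $R$ and on the vertical sides of the columns;
2. the networks $\xi$ of proposition 5 for $J_1$ and $J_2$;
3. for each $B$, the network $\tilde x^B$ restricted to $B^*\cap R[a,s]$;
4. for each $B$, the positive parts $(x^B-x^t)^+$ restricted to $B^*\cap J_1$ and $(x^B-\bar x)^+$ restricted to $B^*\cap J_2$.

We first check sealing. The combined network dominates $\varepsilon\bar x$ in both bands. It also dominates $\tilde x^B$ in each of the three parts of $B^*$. Let a Jordan curve meet $R[a,s]$ and enclose a point of $P$. If it meets a wall or crosses a band, it is blocked. Otherwise it stays inside one column $B^*\subset A_t\cup B$. The enclosed point is then exposed, and the vertices of $\Pi$ are outside the curve. So $x$ blocks the curve whatever the unexposed points are, and hence $x^B$ blocks it. Since $\bar x$ blocks it too, so does $\tilde x^B$.

Parts 1 and 2 have expected cost at most $C\varepsilon\Lambda$. Part 3 has expected cost $E\,c(\tilde x;R[a,s])$. It remains to bound part 4. Given $K$, each point of $R$ lies in one of the bands with probability at most $Cr/w$.

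*Long edges.* By (4), edges longer than $\ell$ contribute at most $Cr\Lambda(1/\ell+\ell^2/w)\le C\varepsilon\Lambda$.

*Short edges in $J_2$.* A short edge with an end outside $P\cap B$ meets $B$ only within distance $\ell$ of $\partial B$. By (4), applied to these collars, such edges contribute at most $Cr\ell\Lambda/K_0$. By proposition 9, the other short edges contribute at most $Cr\ell\eta\Lambda$. Both bounds are at most $C\varepsilon\Lambda$.

*Short edges in $J_1$.* In the same way, those with an end outside $P\cap R$ contribute at most $Cr\ell\Lambda/w$. We sum over the others by the Mecke formula, which treats their two ends as fixed added points. Let $h$ be the height of the upper end of $e$. For $\tau\ge h$ the weights $x^\tau_e$ form a martingale, so

$$q_e(\tau)=E\big[(x_e^{\min(\tau,w)})^2\big]$$

is nondecreasing and at most 4. If $e$ meets $J_1$, then $t-K\le h\le t-K/4$. Since $A_t\subset A_t\cup B\subset A_{t+K}$, for fixed levels we have

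$$E\big[(x^B_e-x^t_e)^2\big]\le q_e(t+K)-q_e(t)\le q_e(h+2K)-q_e(h+K/4).$$

The intervals $[h+K_i/4,\,h+2K_i]$ do not overlap. So the square root of the right side, averaged over $K$, is at most $2/\sqrt m$. The expected number of short pairs in $R$ is at most $C\ell^2\Lambda w$. Their contribution is therefore at most $Cr\ell^3\Lambda/\sqrt m\le C\varepsilon\Lambda$. □

**Theorem 11** *There is a constant $\gamma$ such that, for every compact convex set $\Omega\subset\mathbb R^2$ with nonempty interior,*

$$E\,HK(P\cap L\Omega)=\beta L^2|\Omega|+\gamma L\,\mathrm{per}(\Omega)+o(L)\qquad(L\to\infty),\tag{8}$$

*and (1) holds as $n\to\infty$.*

**Proof:** Fix $\varepsilon$ and the data of proposition 10. Call $(\Pi,R)$ a *boundary pair* if $R\subset\Pi$ is a slab of these dimensions whose bottom side lies on $\partial\Pi$. Its *excess* is

$$g(\Pi,R)=\Lambda^{-1}E\big[c(x(V_\Pi);R[0,s])-\beta\Lambda s\big].$$

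By (4), $|g|\le C$. Let $\gamma_\varepsilon$ be the infimum of $g$ over all boundary pairs. We will show that every limit point of

$$e_L=\frac{E\,HK(P\cap L\Omega)-\beta L^2|\Omega|}{L\,\mathrm{per}(\Omega)}$$

lies within $C\varepsilon$ of $\gamma_\varepsilon$. Since $\gamma_\varepsilon$ does not depend on $\Omega$ and $\varepsilon$ is arbitrary, this proves (8).

*Step 1: placing the slabs.* Assume that 0 is interior to $\Omega$. Let $\Pi$ be the convex hull of $\lceil L^{3/4}\rceil$ points equally spaced along the boundary of $L\Omega$. An arc of length $\lambda$ and total turning $\phi$ cuts off area at most $\lambda^2\phi$, so $|L\Omega\setminus\Pi|=O(L^{1/2})$. Moreover, $\mathrm{per}(\Pi)=L\,\mathrm{per}(\Omega)-o(L)$.

The polygon contains a disc about 0 of radius proportional to $L$. So each of its points has expected distance $O(1)$ from $P\cap\Pi$, apart from the exponentially unlikely event that this set is empty. Each point of $L\Omega$ lies within $O(L^{1/4})$ of $\Pi$. Adding a point raises $HK$ by at most twice its distance from the others. Hence the expected Held-Karp values of $P\cap L\Omega$, $P\cap\Pi$ and $V_\Pi$ differ by $o(L)$.

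The triangles joining 0 to the sides of $\Pi$ have base angles bounded away from 0 and $\pi$. Leave a sufficiently large fixed margin at both ends of each side, and fill the rest with slabs as far as possible. These slabs lie in their own triangles. We obtain boundary pairs $(\Pi,R_1),\dots,(\Pi,R_k)$ whose slabs do not overlap, with $k\Lambda=L\,\mathrm{per}(\Omega)-o(L)$. Let $Z_0$ be the uncovered part of $\partial\Pi$. It has length $o(L)$ and contains the vertices.

In each of the next two steps we use the same levels $a,t,s$ in all slabs. We let $Z$ be the union of $Z_0$, the short sides of the slabs, and the strips $R_i[a,s]$. This set is connected.

*Step 2: the upper bound.* Choose a boundary pair with excess $g\le\gamma_\varepsilon+\varepsilon$. For each $i$, move it rigidly so that its slab becomes $R_i$, with the bottom side on $\partial\Pi$. Let $x_i$ be the optimal solution for the moved polygon. Apply proposition 10 with $A_t=R_i[0,t]$ to obtain $\rho_i$.

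Let $U$ be the closure of $\Pi\setminus\bigcup R_i[0,s]$. Consider the network

$$\bar x|_U+\sum_i\big(\tilde x_i^t|_{R_i[0,a]}+\rho_i\big),$$

together with a wall on $Z_0$ and weight $2\varepsilon$ on $\partial\Pi$. It seals $Z$, and by lemma 2 it links the points of $P\cap U$ to $Z$.

A point of $P\cap R_i[0,a]$ is exposed. By lemma 2 in the moved polygon, $x_i^t|_{R_i[0,a]}$ links it to $Z$. So does $\bar x|_{R_i[0,a]}$ together with a wall on the bottom side. Our network contains a convex combination of these two. Lemma 1 and (7) now give

$$E\,HK(P\cap\Pi)\le\beta|\Pi|+(1-\varepsilon)k\Lambda g+C\varepsilon k\Lambda+o(L).$$

Hence $\limsup e_L\le\gamma_\varepsilon+C\varepsilon$.

*Step 3: the lower bound.* Let $x=x(V_\Pi)$. Turn the coordinates in each slab so that its top side lies on $\partial\Pi$. The sets

$$A_t=\Pi\setminus\bigcup_i\big(R_i\setminus R_i[0,t]\big)$$

form an exposure of all the slabs at once. Let $\rho_i$ be given by proposition 10, and let $U$ be the closure of $A_a$. Let $\nu$ consist of a wall on $Z_0$ and

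$$\tilde x^t|_U+\sum_i\big(\rho_i+\bar x|_{R_i[s,w]}\big).$$

This network seals $Z$. Since $\partial U\subset Z$, it links $P\cap U$ to $Z$ by lemma 2.

Take a periodic family of disjoint translates of $\Pi$. In each one, replace $\bar x$ by the corresponding network $\nu$. Consider a Jordan curve enclosing a point of $P$. If it meets a translate of $Z$, it is blocked by sealing. If it lies in a translate of $U\setminus Z$, it is blocked by linking. Otherwise it lies where $\bar x$ has been kept, and it is again blocked.

By (3), the new network has expected cost at least $\beta$ per unit area. So $E\,c(\nu)\ge\beta|\Pi|$, and (7) yields

$$E\big[c(x;A_s)-\beta|A_s|\big]\ge-C\varepsilon k\Lambda-o(L).$$

The rest of $\Pi$ consists of $k$ boundary strips of depth $w-s$, which is uniform on $[0,w]$. By the definition of $\gamma_\varepsilon$, the expected cost of $x$ in each strip exceeds $\beta$ times its expected area by at least $\Lambda\gamma_\varepsilon$. Adding these estimates gives $\liminf e_L\ge\gamma_\varepsilon-C\varepsilon$. This proves (8).

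*Step 4: a fixed number of points.* By scaling, assume $|\Omega|=1$. Put $b_n=E\,HK(X^{(n)})-\beta\sqrt n$. A Poisson variable $N$ of mean $\lambda$ has $E\sqrt N=\sqrt\lambda+o(1)$. So (8), with $\lambda=L^2$, says that

$$e^{-\lambda}\sum_nb_n\lambda^n/n!\to\gamma\,\mathrm{per}(\Omega).$$

By Schmidt's Tauberian theorem for Borel summability [9, Theorem 241], $b_n$ has the same limit provided that $\liminf(b_n-b_m)\ge0$ whenever $n>m\to\infty$ and $(n-m)/\sqrt m\to0$. The monotonicity of $HK$ gives $b_n-b_m\ge-\beta(n-m)/(2\sqrt m)$, so this condition holds. □

## 5 The boundary constant and the limit law

The next proposition is the analogue for the relaxation of Rhee's lower bound [15] for tours.

**Proposition 12** $\gamma>0$.

**Proof:** We make two observations about $x=x(V)$.

First, if $x_{uv}>0$ and $z\in V\setminus\{u,v\}$, then

$$HK(V)-HK(V\setminus\{z\})\le|u-z|+|z-v|-|u-v|.\tag{9}$$

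To see this, take $(1-\lambda)x+\lambda x(V\setminus\{z\})$ for small $\lambda>0$, and reroute weight $\lambda$ of the edge $uv$ through $z$. All cuts then have weight at least 2, so the cost is at least $HK(V)$.

Second, call $Y\subset V$ a *cluster* if it consists of $k$ points in a unit disc, at mutual distances at least $k^{-1/2}$, and the concentric square of side $2k$ contains no other point of $V$. By part 1 of lemma 3, $(k-1)x(\delta(Y))\le Ck$, so $x(\delta(Y))\le C$. If $o$ is the center of the disc, then

$$\sum_{z\in Y}F_z(x)\cdot(z-o)\ge\sum_{e\in E(Y)}|e|x_e-x(\delta(Y))\ge(k-C)k^{-1/2}-C.$$

Fix $k$ so that the right side is at least 1. Then some $z\in Y$ has $|F_z(x)|\ge1/k$. Moving $z$ slightly against its force saves at least a constant $s_0>0$. By monotonicity, $HK(V)-HK(V\setminus\{z\})\ge s_0$.

Let $D_1$ and $D_2$ be squares of side $L$ with a common side on the horizontal axis, and with $D_1$ above it. Put $x_i=x(V_{D_i})$. Fix a large $\ell$, and place order $L$ disjoint windows in $D_1$ along the common side, away from its ends. Each is a translate of $[-3\ell,3\ell]\times[0,3\ell]$. In these coordinates, call a window *favorable* if:

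1. its points form two clusters centered at $(\pm\ell,2)$, together with one point $v$ within $\eta$ of the origin;
2. $P\cap D_2$ has a point $v'$ within $\eta$ of the origin.

For each $\eta\in(0,\frac14)$, this event has a positive probability independent of $L$.

In a favorable window, no support edge of $x_1$ at $v$ has slope at most $1/(2\ell)$ in absolute value. Such an edge would pass a cluster and leave the window. Its detour through any point of that cluster would be at most $C/\ell<s_0$, contradicting (9). Thus every edge at $v$ rises more steeply than this, and every such edge has length at least 1. Moving $v$ slightly upward saves a constant $s_1>0$ that does not depend on $\eta$. The points $v$ of different favorable windows are not adjacent, so these savings add.

Make all these moves, add $x_2$, and join the original position of each $v$ to $v'$ with weight 2. Each join costs at most $4\eta$. The two solutions share the common corners of the squares, so all cuts have weight at least 2 on a superset of $P\cap(D_1\cup D_2)$. Take $\eta\le s_1/8$. For some $\kappa>0$ and all large $L$, we obtain

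$$E\,HK(P\cap(D_1\cup D_2))\le2E\,HK(P\cap D_1)-\kappa L.$$

By (8), $6\gamma\le8\gamma-\kappa$. □

For uniform points in the unit square, Su [16, Corollary 1.1] proved that $HK(X^{(n)})-E\,HK(X^{(n)})$ converges in distribution to $N(0,\sigma^2)$ along even $n$, for some $\sigma>0$. Theorem 11 supplies the centering.

**Theorem 13** *For $n$ independent uniform points in the unit square, $HK(X^{(n)})-\beta\sqrt n$ converges in distribution to $N(4\gamma,\sigma^2)$.*

**Proof:** For even $n$, combine Su's theorem with (1). When one point is added, the increment of $HK$ is nonnegative, and by (1) its mean tends to zero. So odd $n$ give the same limit. □

## 6 Concluding remarks

For uniform points in planar convex bodies, two constants describe the expected Held-Karp bound up to a vanishing error. Our proof gives no rate for that error and no numerical value for $\gamma$. The fit in [11] suggests $\gamma\approx0.13$.

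We prove nothing about the corresponding expansion for the optimal tour. An average of tours is not a tour, so the seam of proposition 10 is not available there. Higher dimensions also need a new idea, since lemma 8 relies on the perimeter of a square having the same order as the square root of its area.
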